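\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\Sine}{\mathrm{Sine}}
\newcommand{\fr}{\mathrm{free}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}
\title{GOE and GUE bulk statistics for small Haar random gate-sets with graded weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dulian and Sawicki proposed to model the blocks of the moment operator of a symmetric Haar random gate-set by independent GOE and GUE matrices. They justified the model for a fixed block, as the number $n$ of gates grows. We prove that in the bulk of the spectrum the model is correct down to the level spacing, for blocks whose dimension is an arbitrarily large power of $n$, provided that the gates are drawn with suitably graded probabilities. It suffices to taper the weights of $\sqrt n$ gates and to keep the others equal. For every fixed $A$, the local eigenvalue statistics of a block of dimension $N\le n^A$ then converge, as $N\to\infty$, to those of the GOE or the GUE. Finitely many distinct, non-conjugate blocks are asymptotically independent, and the level spacing distribution of a single typical gate-set converges as well. The result holds for irreducible representations of real or complex type of any compact group. For qubit gates it gives Wigner--Dyson statistics for $N\times N$ matrices that depend on only $O(N^{1/A})$ real parameters. We do not treat exactly equal weights with $n\le N$, nor the edge of the spectrum.
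\end{abstract}

\section{Introduction and Main Results}

An ensemble of quantum gates is an approximate $t$-design when its $t$-th moment operator is close to that of the Haar measure. This operator splits into blocks labelled by irreducible representations of $PU(d)$. Let $\mathcal S=\{U_1^{\pm1},\dots,U_n^{\pm1}\}$, with independent Haar random $U_j$. Dulian and Sawicki \cite{DS} proposed to replace the rescaled blocks by independent matrices from the Gaussian orthogonal and unitary ensembles. They proved that this is the limit when $n\to\infty$ with $t$ fixed. They also observed numerically that the model stays accurate for blocks far larger than the gate-set, where the central limit theorem says nothing. It is therefore natural to ask how few gates make a large block behave like a Gaussian matrix.

The finest test of such behaviour is the statistics of neighbouring eigenvalues. Random matrix level spacings were found numerically for generic elements of the group ring of $SU(2)$ by Gamburd, Jakobson and Sarnak \cite{GJS}; see \cite{LR} for Cayley graphs of finite groups. The rigorous results known to us are of two kinds. Those of the first kind concern the norm or the spectrum on coarse scales. They cover a fixed number of gates in large dimension $d$ \cite{Has,BC}, and sums of polylogarithmically many independent matrices \cite{BvH,CDBBT}. Those of the second kind reach the level spacing, but use at least of order $N$ random variables for an $N\times N$ matrix. Examples are Wigner matrices \cite{EY} and random regular graphs \cite{BHKY,HMY,OAI}. The matrices of \cite{AL} depend on one real number, but through more than $N$ of its digits. In contrast, a block built from $n$ qubit gates depends on $3n$ parameters, with a Lipschitz constant polynomial in $N$.

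In this paper we reach the level spacing with $N^{\alpha}$ gates, for any $\alpha>0$. To state the result, let $U_1,\dots,U_n$ be independent Haar random elements of a compact group, let $p_1,\dots,p_n>0$ have sum one, and put $\nu=\frac12\sum_jp_j(\delta_{U_j}+\delta_{U_j^{-1}})$. Let $\pi$ be an irreducible unitary representation of dimension $N$, of real type ($\beta=1$) or complex type ($\beta=2$). All representations of $PU(d)$ are of these two types. The corresponding block and its normalization are
\begin{equation}\label{eq:H}
T_{\nu,\pi}=\int\pi(U)\,d\nu(U),\qquad H_\pi=\frac{\sqrt2}{\|p\|_2}\,T_{\nu,\pi}.
\end{equation}
For equal weights $H_\pi=\sqrt{|\mathcal S|}\,T_{\nu,\pi}$, as in \cite{DS}. Put $a_j=p_j/\|p\|_2$. For $0<\alpha\le1$ we call the weights \emph{$(N,\alpha)$-graded} if
\begin{equation}\label{eq:graded}
a_j^2\le N^{-\alpha}\Big(\frac1N+\sum_{i>j}a_i^2\Big)\qquad\text{for all }j.
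\end{equation}
Thus every gate is small compared with the sum of the later ones, until the remaining variance drops to the level spacing $1/N$.

Let $x_1\le\dots\le x_N$ be the eigenvalues of $H_\pi$ and let $\rho(E)=\frac1{2\pi}\sqrt{4-E^2}$. The spectrum seen from an energy $E\in(-2,2)$ is the point process
\[
\Xi_\pi(E)=\sum_{k}\delta_{N\rho(E)(x_k-E)}.
\]
For the GOE and the GUE it converges to the processes $\Sine_1$ and $\Sine_2$ of intensity one. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1]$ and $r\in\mathbb Z_+$. Consider a sequence of compact groups, of weights, and of irreducible representations $\pi_1,\dots,\pi_r$ of types $\beta_l\in\{1,2\}$ and dimensions $N_l\to\infty$. Assume that no $\pi_l$ is equivalent to another one or to the conjugate of another one, and that the weights are $(N_l,\alpha)$-graded for every $l$.
\begin{enumerate}
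\item For fixed $E_1,\dots,E_r\in(-2,2)$, the processes $\Xi_{\pi_l}(E_l)$ converge jointly in distribution to independent $\Sine_{\beta_l}$ processes.
\item Let $I\subset(-2,2)$ be a compact interval of positive length. For each $l$, the empirical distribution of the spacings $N_l\rho(x_k)(x_{k+1}-x_k)$ of $H_{\pi_l}$ with $x_k\in I$ converges weakly, in probability, to the spacing distribution of the GOE if $\beta_l=1$ and of the GUE if $\beta_l=2$.
\end{enumerate}
\end{theorem}

For equal weights, \eqref{eq:graded} requires $n\ge N^{1+\alpha}$, because of the last gates. A change of a vanishing fraction of the weights removes this restriction. Let $h=\lceil\sqrt n\rceil$ and define the \emph{tapered weights} by
\begin{equation}\label{eq:taper}
p_j\propto1\quad(j\le n-h),\qquad p_{n-h+i}\propto e^{-i/n^{1/4}}\quad(1\le i\le h).
\end{equation}
The resulting measure $\nu$ is within $O(n^{-1/2})$ of the uniform measure on $\mathcal S$ in total variation.

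\begin{corollary}\label{cor:taper}
Fix $A\ge1$ and give a symmetric Haar random gate-set in $U(d)$ the weights \eqref{eq:taper}. The conclusions of Theorem~\ref{thm:main} hold for any fixed number of distinct, pairwise non-conjugate blocks of its moment operators whose dimensions tend to infinity and are at most $n^A$. The dimension $d$ may be fixed or may vary.
\end{corollary}

For a qubit the blocks of the $t$-th moment operator have dimension at most $2t+1$, so $t$ may be any power of $n$. Theorem~\ref{thm:main} also applies to the irreducible blocks of weighted random Cayley graphs of finite groups.

The main work is to control both eigenvalues and eigenvectors slightly above the level spacing. We write $\av A=N^{-1}\tr A$, and $m_1$ for the Stieltjes transform of $\rho$.

\begin{theorem}\label{thm:local}
Fix $\alpha\in(0,1]$ and $\epsilon,\kappa\in(0,1)$. There is $c>0$ with the following property. Let $\pi$ be of real or complex type and let the weights be $(N,\alpha)$-graded. Let $O$ be a deterministic Hermitian matrix with $\|O\|\le1$, real if $\beta=1$. With probability $1-N^{-\omega(1)}$:
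\begin{enumerate}
\item $|\av{(H_\pi-z)^{-1}}-m_1(z)|\le N^{-c}$ whenever $|\Re z|\le2-\kappa$ and $\Im z\ge N^{-1+\epsilon}$;
\item for every interval $I\subset[-2+\kappa,2-\kappa]$ of length $N^{-1+\epsilon}$, the compression of $O$ to the spectral subspace of $H_\pi$ for $I$ is within $N^{-1/2+\epsilon}$ of a scalar in operator norm.
\end{enumerate}
\end{theorem}

The idea of the proof is as follows. A batch of gates of total variance $\tau$ mixes eigenvectors whose energies differ by about $\tau$. One gate of the batch has norm $a_j$, which is much smaller than $\sqrt\tau$ but may be much larger than $\tau$. It is therefore not obviously a small perturbation. We show that the earlier batches make it one. On a spectral window of width $\tau$, any fixed bounded matrix acts as a scalar up to an error of about $\sqrt\tau$. A new gate thus acts as a shift of the energy plus a term of norm $a_j\sqrt\tau\ll\tau$, and the batch can be compared with a Gaussian matrix. A computation in Fock space shows that a Gaussian batch reproduces the same square-root bound on a narrower window. After a bounded number of such steps, the known relaxation of Dyson Brownian motion \cite{LSY} applies.

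Several ingredients come from earlier work. The last step follows the three-step strategy of \cite{EY}, and the comparison is Lindeberg's method \cite{Cha,TV}. Lowering the spectral scale while adding variance is the idea of the method of characteristics \cite{vSW}. The square-root bound is an operator norm form of eigenstate thermalization \cite{CES}, and subtracting an energy-dependent scalar is analogous to the regularization of observables in \cite{CEHS}. The Fock space computation uses a factorization of the type found in \cite{Haa,Leh}, and it is transferred to Gaussian matrices by \cite{BBvH}. What is new is the induction in which thermalization on one scale supplies the Lindeberg condition on the next.

The argument needs fresh gates at every scale. It does not cover equal weights with $n\le N$, and in particular it does not settle the problem of \cite{GJS} for a fixed number of gates. It concerns the bulk only, so it gives no new information about $\|T_{\nu,\pi}\|$ or the spectral gap conjecture.

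Section~\ref{sec:moments} divides the gates into batches and Section~\ref{sec:tools} collects the tools. Theorem~\ref{thm:local} is proved in Section~\ref{sec:scales} and Theorem~\ref{thm:main} in Section~\ref{sec:model}. Statements quoted from other works are labelled as Facts.

\section{Moment operators}\label{sec:moments}

Let $\mathbb H_\beta$ be the space of real symmetric ($\beta=1$) or Hermitian ($\beta=2$) $N\times N$ matrices. If $\beta=1$ we use a basis in which $\pi$ is real. Then
\[
H:=H_\pi=\sum_ja_jW_j,\qquad W_j=\frac{\pi(U_j)+\pi(U_j)^*}{\sqrt2}\in\mathbb H_\beta,\qquad\sum_ja_j^2=1.
\]
Let $W$ be an independent copy of $W_1$. Let $Z,Z_1,Z_2,\dots$ be independent GOE or GUE matrices, normalized to have limiting spectrum $[-2,2]$. The orthogonality relations give the following.

\begin{fact}[{\cite[Sections 4 and 5]{DS}}]\label{fact:cov}
The matrix $W$ has the same mean and covariance as $Z$. The matrices $W$ obtained from one Haar random element in two inequivalent, non-conjugate irreducible representations are uncorrelated.
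\end{fact}

In particular, for every matrix $A$, with $|A|=(A^*A)^{1/2}$,
\begin{equation}\label{eq:cov}
\E\,WAW=\Gamma(A):=\av A+\Big(\frac2\beta-1\Big)\frac{A^T}N,\qquad \E|\av{AW}|^2\le\frac{2\av{|A|^2}}{N^2}.
\end{equation}
For a single block we use only that the $W_j$ are independent and identically distributed, that $\|W\|\le2$, and that $W$ has the first two moments of $Z$. The single-block results therefore hold also for sums of random signed Pauli strings with graded coefficients.

\paragraph{Notation.} An event has \emph{overwhelming probability} if its complement has probability $N^{-\omega(1)}$. We write $x\prec y$ or $x=O_\prec(y)$ if $|x|\le N^{o(1)}y$ with overwhelming probability. These rates, and the constants $c,C$, depend only on the fixed parameters, such as $\alpha$ and $\kappa$. They are uniform in the representation, the weights, the energy and the observable.

For $t\ge0$ let $m_t(z)$ be the Stieltjes transform of the semicircle law of variance $t$. It is the solution of
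\begin{equation}\label{eq:mt}
tm^2+zm+1=0
\end{equation}
with positive imaginary part.

\paragraph{Batches.} Fix $\epsilon\in(0,1)$ and an integer $L$ so large that $\gamma=(1-\epsilon)/L\le\min(\alpha,\epsilon)/100$. Put $\theta=N^{-\gamma}$, so that $\theta^L=N^{-1+\epsilon}$. For $0\le s\le L$ let $j_s$ be the least $j\ge0$ with $\sum_{i>j}a_i^2\le\theta^s$, and let $j_{L+1}=n$. Define
\[
H_s=\sum_{j\le j_s}a_jW_j,\qquad t_s=\sum_{j\le j_s}a_j^2.
\]
Thus $H_0=0$ and $H_{L+1}=H$. By \eqref{eq:graded} and the minimality of $j_s$, we have $(1-2N^{-\alpha})\theta^s\le1-t_s\le\theta^s$ for $s\le L$. Hence for large $N$ and $0\le s\le L$,
\begin{equation}\label{eq:batch}
\theta^s/3\le t_{s+1}-t_s\le\theta^s,\qquad a_j^2\le2N^{-\alpha}\theta^s\quad(j>j_s).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:taper} from Theorem~\ref{thm:main}]
If $j\le n-n^{1/4}$, the next $\lfloor n^{1/4}\rfloor$ weights are at least $p_j/e$. Hence $a_j^2\le Cn^{-1/4}\sum_{i>j}a_i^2$. For the remaining $j$ we have $a_j^2\le Ce^{-2n^{1/4}}$. So for large $n$ the weights are $(N,\frac1{5A})$-graded for every $N\le n^A$.
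\end{proof}

\section{Tools}\label{sec:tools}

\paragraph{Concentration.}

\begin{fact}[\cite{Tro}]\label{fact:bern}
Let $Y_j$ be independent centred Hermitian $N\times N$ matrices with $\|\sum_j\E Y_j^2\|\le\sigma^2$ and $\|Y_j\|\le R$. Then
\[
\mathbb P\Big(\Big\|\sum_jY_j\Big\|\ge x\Big)\le2N\exp\Big(-\frac{x^2}{2\sigma^2+2Rx/3}\Big).
\]
If the $Y_j$ are Gaussian instead of bounded, the same holds with $R=0$.
\end{fact}

\begin{fact}[\cite{Pis}]\label{fact:poinc}
For a standard Gaussian vector $g$, a Lipschitz function $F$ and $p\ge2$, we have $\|F(g)-\E F(g)\|_{L^p}\le C\sqrt p\,\big\||\nabla F(g)|\big\|_{L^p}$.
\end{fact}

\paragraph{The free model.} Let $\ell_i$ be the creation operators on the full Fock space, so that $\ell_i^*\ell_k=\delta_{ik}$. To a Gaussian matrix $Y=A_0+\sum_ig_iA_i$ with Hermitian coefficients we associate the operator $Y_\fr=A_0\otimes1+\sum_iA_i\otimes(\ell_i+\ell_i^*)$.

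\begin{fact}[{\cite[Theorem 2.10]{BBvH}}]\label{fact:free}
Let $Y$ have size $N'\ge2$. Put $\sigma^2=\|\sum_{i\ge1}A_i^2\|$ and $v^2=\sup_{\tr|B|^2\le1}\sum_{i\ge1}|\tr A_iB|^2$. With probability at least $1-e^{-x^2}$, every eigenvalue of $Y$ is within distance $C\big(\sqrt{v\sigma}\,(\log N')^{3/4}+vx\big)$ of the spectrum of $Y_\fr$.
\end{fact}

We identify a matrix $A$ with $A\otimes1$. Writing $Z=\sum_ig_iA_i$ and $\ell=\sum_iA_i\otimes\ell_i$, we have
\begin{equation}\label{eq:ell}
Z_\fr=\ell+\ell^*,\qquad\ell^*A\ell=\Gamma(A).
\end{equation}

\paragraph{Dyson Brownian motion.} For $V\in\mathbb H_\beta$ and $\tau>0$, let $u(z)$ be the solution of $u=\av{(V-z-\tau u)^{-1}}$ in the upper half-plane, and put $\rho_{V,\tau}(E)=\pi^{-1}\Im u(E+i0)$.

\begin{fact}[{\cite[Theorem 2.2]{LSY}} and its complex Hermitian version]\label{fact:LSY}
Fix $\epsilon_0,C_0>0$. Let $g\ge N^{-1+\epsilon_0}$ and $N^{\epsilon_0}g\le\tau\le N^{-1/2}$. Let $V\in\mathbb H_\beta$ be deterministic, with $\|V\|\le N$ and
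\[
C_0^{-1}\le\Im\av{(V-x-i\eta)^{-1}}\le C_0\qquad\text{for }|x-E|\le N^{-1/10},\quad g\le\eta\le10.
\]
Centre the eigenvalues of $V+\sqrt\tau Z$ at $E$ and multiply them by $N\rho_{V,\tau}(E)$. Then all their correlation functions converge weakly to those of $\Sine_\beta$.
\end{fact}

Linear statistics of $\Sine_\beta$ are determined by their moments, so the point process also converges in distribution.

\paragraph{Weighted resolvent bounds.} For $V\in\mathbb H_\beta$, $E\in\mathbb R$ and $\eta_0>0$ put
\begin{equation}\label{eq:D}
D=|V-E-i\eta_0|^{-1/2}.
\end{equation}
We measure a perturbation $X$ by $\|DXD\|$. We write $\partial_Y$ for the derivative with respect to $X$ in the direction $Y$.

\begin{lemma}\label{lem:res}
Let $X$ be a self-adjoint matrix, or a bounded self-adjoint operator of the free model, with $\|DXD\|\le\frac12$. Let $\eta=|\Im z|>0$, and assume that $\Re z=E$ or $|z-E|\le\eta_0$. Put $G=(V+X-z)^{-1}$ and $b=\|D^{-1}GD^{-1}\|$. Then
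\[
b\le C(1+\eta_0/\eta),\qquad\|D^{-1}G\|^2=\|GD^{-1}\|^2\le b/\eta.
\]
For matrices, moreover, $\av{|G|}\le b\av{D^2}$ and $\|D^{-1}(\partial_Y^kG)D^{-1}\|\le k!\,b^{k+1}\|DYD\|^k$.
\end{lemma}

\begin{proof}
The second bound follows from $GG^*=G^*G=\Im G/\Im z$. For the first we may assume $\Im z>0$.

Suppose that $z=E+i\eta$ with $\eta\ge\eta_0$, and put $D_\eta=|V-z|^{-1/2}$. It commutes with $D$ and $D_\eta\le D$. Hence $D_\eta(V+X-z)D_\eta$ is a unitary plus an operator of norm at most $\frac12$. This gives $b\le\|D_\eta^{-1}GD_\eta^{-1}\|\le2$.

If $|z-E|\le\eta_0$, let $G_0$ be the resolvent at $z_0=E+i\eta_0$. We use
\[
G=G_0+(z-z_0)G_0^2+(z-z_0)^2G_0GG_0
\]
together with $\|D^{-1}G_0\|^2\le2/\eta_0$ and $\|G\|\le1/\eta$.

The last two bounds follow from $G=D(D^{-1}GD^{-1})D$ and $\partial_Y^kG=(-1)^kk!\,G(YG)^k$.
\end{proof}

\paragraph{Replacing gates by Gaussian matrices.} Let $B$ be a set of indices with
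\[
\sum_{j\in B}a_j^2=\tau\ge1/N,\qquad a_j^2\le CN^{-\alpha}\tau\quad(j\in B).
\]
Let $\cc$ be a state on the $N\times N$ matrices and write $O^\circ=O-\cc(O)$. We say that deterministic $(V,E,\eta_0,\cc)$ form a \emph{window} for $B$ if
\begin{equation}\label{eq:window}
\eta_0\ge\tau\log^4N,\quad\av{D^2}\le C\log N,\quad\E\,\cc(W)^2\le\frac C{N^2\tau},\quad\|DW^\circ D\|\prec\tau^{-1/2}.
\end{equation}
A \emph{hybrid} is a sum $\sum_{j\in B}a_jY_j$ in which each $Y_j$ is prescribed to be $W_j^\circ$, $Z_j^\circ$ or $0$.

Let $X_j=\sum_{i<j}a_iW_i^\circ+\sum_{i>j}a_iZ_i^\circ$, with $i\in B$. The \emph{$j$-th segments} are $X_j+ua_jW_j^\circ$ and $X_j+ua_jZ_j^\circ$, for $0\le u\le1$. By Fact~\ref{fact:cov} and Taylor's formula,
\begin{equation}\label{eq:taylor}
|\E F(X_j+a_jW_j^\circ)-\E F(X_j+a_jZ_j^\circ)|\le\E\sup\Big|\frac{d^3F}{du^3}\Big|,
\end{equation}
where the supremum is over the two $j$-th segments. We also note that
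\begin{equation}\label{eq:cubes}
\sum_{j\in B}(a_j/\sqrt\tau)^3\le CN^{-\alpha/2}.
\end{equation}

\begin{lemma}\label{lem:replace}
Suppose that we are given a window for $B$.
\begin{enumerate}
\item Each hybrid $X$, and also $X=\sqrt\tau Z$, satisfies $\|DXD\|\le\frac14$ with overwhelming probability. In particular $\|DZ^\circ D\|\prec\tau^{-1/2}$.
\item Let $\Phi$ be a smooth map from $\mathbb H_\beta$ to Hermitian matrices of size at most $N$, bounded by $N^C$ together with its first three derivatives. Assume that
\[
\|\partial_Y^k\Phi(X)\|\le N^{\alpha/10}\|DYD\|^k\qquad(k=1,2,3)
\]
whenever $\|DXD\|\le\frac12$. If $\|\Phi(\sqrt\tau Z^\circ)\|\prec1$, then $\|\Phi(\sum_{j\in B}a_jW_j^\circ)\|\prec1$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By \eqref{eq:cov} and \eqref{eq:window},
\[
\|\E(DW^\circ D)^2\|\le2\|D\Gamma(D^2)D\|+2\|D\|^4\,\E\,\cc(W)^2\le C\eta_0^{-1}\log N.
\]
The same bound holds for $Z^\circ$ and $Z$. So the variance parameter in Fact~\ref{fact:bern} is at most $C\log^{-3}N$. This settles the Gaussian summands.

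Among the other summands, those with $a_j<N^{-10}$ satisfy $a_j\|DW_j^\circ D\|\le4N^{-9}$. There are at most $N^{20}$ remaining ones. We set each of them to zero on the event that the last bound in \eqref{eq:window} fails for it. With overwhelming probability this changes nothing. It moves the total mean by $N^{-\omega(1)}$ and does not increase the second moments. Fact~\ref{fact:bern} now applies with $R\le N^{-\alpha/2+o(1)}$.

2. Fix an integer $p\ge2$ and let $F=N+\tr\Phi^{2p}$. By part 1 and \eqref{eq:window}, with overwhelming probability both $j$-th segments lie in $\{\|DXD\|\le\frac12\}$, and their directions $Y$ satisfy $\|DYD\|\le N^{o(1)}a_j/\sqrt\tau$. On this event H\"older's inequality gives
\[
\Big|\frac{d^kF}{du^k}\Big|\le C_p\,q_j^kF\quad(k\le3),\qquad q_j=N^{\alpha/10+o(1)}a_j/\sqrt\tau=o(1).
\]
The case $k=1$ shows that $F$ varies by at most a factor of two on the union of the two segments. The complementary event contributes $a_j^3N^{-\omega(1)}$ to \eqref{eq:taylor}. Thus the $j$-th replacement multiplies $\E F$ by at most $1+C_pq_j^3$, up to this additive error.

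By \eqref{eq:cubes}, $\sum_jq_j^3=o(1)$. We start from $\E F\le N^{1+o(1)}$, so the same bound holds after all the replacements. Since $p$ is arbitrary, Markov's inequality gives the claim.
\end{proof}

\section{From one scale to the next}\label{sec:scales}

\begin{theorem}\label{thm:ind}
Let the weights be $(N,\alpha)$-graded. For $0\le s\le L+1$, every $\kappa>0$ and every deterministic $O\in\mathbb H_\beta$ with $\|O\|\le2$,
\begin{align}
\sup_{|E|\le2-\kappa}\ \sup_{\eta\ge\theta^{s+1}}\big|\av{(H_s-E-i\eta)^{-1}}-m_{t_s}(E+i\eta)\big|&\prec\theta,\tag{A$_s$}\\
\sup_{|E|\le2-\kappa}\ \inf_{x\in\mathbb R}\big\|\,|H_s-E-i\theta^s|^{-1/2}(O-x)\,|H_s-E-i\theta^s|^{-1/2}\big\|&\prec\theta^{-s/2}.\tag{B$_s$}
\end{align}
\end{theorem}

For $s=0$ the difference in (A$_0$) vanishes on the whole upper half-plane, and (B$_0$) is trivial. In the rest of this section we assume both statements for some $s\le L$ and prove them for $s+1$. The number of steps is bounded, so the factors $N^{o(1)}$ do not accumulate.

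\subsection{The window}

Write $V=H_s$, $X=H_{s+1}-H_s$, $t=t_s$, $t'=t_{s+1}$ and $\tau=t'-t\asymp\theta^s$. By the choice of $\gamma$,
\begin{equation}\label{eq:small}
(N\tau)^{-1}\le3\theta^{100},\qquad N^{-\alpha}\le\theta^{100}.
\end{equation}
Since (B$_s$) is uniform in $O$, it also holds for the independent random matrix $O=W$. By Fubini's theorem and Markov's inequality we may condition on $V$, in an event of overwhelming probability, so that:
\begin{itemize}
\item $\|V\|\le N$, and (A$_s$) and (B$_s$) for the given $O$ hold as deterministic bounds;
\item (B$_s$) for $W$ holds with overwhelming conditional probability.
\end{itemize}
We take these bounds with $\kappa/2$ in place of $\kappa$.

Fix $|E|\le2-\kappa$ and put
\[
m=m_{t'}(E+i0),\quad\omega=E+\tau m,\quad M=(V-\omega)^{-1},\quad\eta_0=\theta^s\log^4N,\quad\cc(O)=\frac{\av{|M|^2O}}{\av{|M|^2}}.
\]
Since $t'\ge1-\theta$, we have $\Im m\asymp1$ and $|m|^2=1/t'$. Equation \eqref{eq:mt} gives $m_t(\omega)=m$. We claim that
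\begin{equation}\label{eq:M}
\av M=m+O_\prec(\theta),\qquad\tau\av{|M|^2}=1+O_\prec(\theta),\qquad|1-\tau\av{M^2}|\ge c.
\end{equation}
The first relation is (A$_s$). The second follows from $\av{|M|^2}=\Im\av M/\Im\omega$. For the third, Cauchy's estimate on a disc of radius $c\tau$ gives $\tau\av{M^2}=\tau m_t'(\omega)+O_\prec(\theta)$. Moreover
\[
1-\tau m_t'(\omega)=\frac{1-t'm^2}{1-tm^2},
\]
where the numerator has modulus $2\sqrt{t'}\,\Im m$ and the denominator has modulus at most $2$.

Let $D$ be given by \eqref{eq:D}. The commuting matrices $D^2$, $|M|$ and $|V-E-i\theta^s|^{-1}$ are comparable up to a factor $C\log^4N$. By (A$_s$), at most $CNx$ eigenvalues of $V$ lie within distance $x\ge\theta^s$ of $E$. So each of the three matrices has normalized trace at most $C\log N$. By \eqref{eq:cov},
\[
\E\,\cc(W)^2\le\frac{2\|M\|^2}{N^2\av{|M|^2}}\le\frac C{N^2\tau}.
\]
If $\|D(O-x)D\|\prec\tau^{-1/2}$, then
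\begin{equation}\label{eq:centre}
|\cc(O)-x|\le\frac{\av{|M|^2D^{-2}}}{\av{|M|^2}}\,\|D(O-x)D\|\prec\tau^{1/2}.
\end{equation}
Since $\|D\|^2\le1/\tau$, statement (B$_s$) therefore implies
\begin{equation}\label{eq:DOD}
\|DO^\circ D\|\prec\tau^{-1/2},\qquad\|DW^\circ D\|\prec\tau^{-1/2}.
\end{equation}
Thus $(V,E,\eta_0,\cc)$ is a window for the batch $\{j_s<j\le j_{s+1}\}$.

We shall prove the following two estimates for $G=(V+X^\circ-z)^{-1}$, where $z=E+i\eta$:
\begin{align}
|\av G-m_{t'}(z)|&\prec\theta&&(\theta^{s+2}\le\eta\le N),\label{eq:goalA}\\
\|G^*O^\circ G\|&\prec\eta^{-3/2}&&(\theta^{s+1}\le\eta\le\theta^s).\label{eq:goalB}
\end{align}
Lemma~\ref{lem:res} and \eqref{eq:DOD} alone give only $\tau^{1/2}\eta^{-2}$ in \eqref{eq:goalB}. The gain of a factor $\sqrt{\eta/\tau}$ is the key point, and we obtain it first in the free model.

\subsection{A free batch}

\begin{lemma}\label{lem:free}
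Estimate \eqref{eq:goalB} holds for $G=(V+\sqrt\tau Z_\fr-z)^{-1}$.
\end{lemma}

\begin{proof}
Write $K=V+\sqrt\tau Z_\fr-E$, and let $(\cdot,\cdot)$ be the inner product, linear in the second argument. By \eqref{eq:ell}, $\|D\ell\|^2=\|\Gamma(D^2)\|\le C\log N$. Hence $\sqrt\tau\|DZ_\fr D\|\le\frac12$, and Lemma~\ref{lem:res} applies with $b\prec\tau/\eta$.

Let $\psi=Gy$ with $\|y\|=\eta$. Then
\[
\|\psi\|\le1,\qquad\|K\psi\|\le\eta,\qquad\|D^{-1}\psi\|\le\sqrt{\eta b}\prec\sqrt\tau.
\]
Since $G^*O^\circ G$ is self-adjoint, it suffices to show that $|(\psi,O^\circ\psi)|\prec\sqrt\eta$. Define
\begin{align*}
J_+&=\sqrt\tau M\ell,&\varphi_+&=(V-\bar\omega+\sqrt\tau\ell)\psi,\\
J_-&=\sqrt\tau M^*\ell,&\varphi_-&=(V-\omega+\sqrt\tau\ell)\psi.
\end{align*}
By \eqref{eq:ell}, \eqref{eq:small} and \eqref{eq:M}, in operator norm,
\begin{equation}\label{eq:JJ}
J_\pm^*J_\pm=1+O_\prec(\theta),\qquad J_-^*J_+=\tau\av{M^2}+O_\prec(\theta).
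\end{equation}
We have $\varphi_-=K\psi-\tau m\psi-\sqrt\tau\ell^*\psi$ and $\|\ell^*\psi\|\le\|D\ell\|\,\|D^{-1}\psi\|\prec\sqrt\tau$. So $\|\varphi_-\|\prec\tau$, and likewise $\|\varphi_+\|\prec\tau$.

\emph{The vectors $\varphi_\pm$ are approximate eigenvectors of $J_\pm$.} Using \eqref{eq:ell} we compute
\[
(1+J_-^*)\varphi_-=K\psi+\tau(\Gamma(M)-m)\psi,\qquad(1+J_+^*)\varphi_+=K\psi+\tau(\Gamma(M^*)-\bar m)\psi.
\]
Both vectors have norm $O_\prec(\eta+\tau\theta)=O_\prec(\eta)$. Therefore
\begin{equation}\label{eq:eig}
\|(1+J_\pm)\varphi_\pm\|^2=2\Re\big((1+J_\pm^*)\varphi_\pm,\varphi_\pm\big)+\big(\varphi_\pm,(J_\pm^*J_\pm-1)\varphi_\pm\big)\prec\tau\eta.
\end{equation}

\emph{They are almost orthogonal.} By \eqref{eq:eig} and \eqref{eq:JJ},
\[
(\varphi_-,\varphi_+)=(J_-\varphi_-,J_+\varphi_+)+O_\prec(\tau^{3/2}\eta^{1/2})=\tau\av{M^2}(\varphi_-,\varphi_+)+O_\prec(\tau^{3/2}\eta^{1/2}).
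\]
The last relation in \eqref{eq:M} now gives
\begin{equation}\label{eq:orth}
|(\varphi_-,\varphi_+)|\prec\tau^{3/2}\eta^{1/2}.
\end{equation}

\emph{Decomposition of $\psi$.} We have the identities
\[
M\varphi_-=\psi+J_+\psi,\qquad\varphi_+-\varphi_-=(\omega-\bar\omega)\psi,\qquad MJ_-=\frac{J_+-J_-}{\omega-\bar\omega}.
\]
They give $\psi=\psi_0+\psi_1$, where
\[
\psi_0=\frac{J_-\varphi_--J_+\varphi_+}{\omega-\bar\omega},\qquad\psi_1=M(1+J_-)\varphi_-.
\]
Since $\|D^{-1}M\|\prec\tau^{-1/2}$, estimate \eqref{eq:eig} gives $\|D^{-1}\psi_1\|\prec\sqrt\eta$. Together with \eqref{eq:DOD} and $\|D^{-1}\psi\|\prec\sqrt\tau$, this shows that
\[
(\psi,O^\circ\psi)=(\psi_0,O^\circ\psi_0)+O_\prec(\sqrt\eta).
\]

For $A,A'\in\{M,M^*\}$, estimate \eqref{eq:DOD} gives $\|AO^\circ A'\|\prec\tau^{-3/2}$ and $|\av{AO^\circ A'}|\prec\tau^{-1/2}$. By the choice of $\cc$ we have $\av{|M|^2O^\circ}=0$. So \eqref{eq:ell} and \eqref{eq:small} give
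\[
\|J_\pm^*O^\circ J_\pm\|\prec\theta\sqrt\tau,\qquad J_-^*O^\circ J_+=\zeta+O_\prec(\theta\sqrt\tau),
\]
where $\zeta=\tau\av{MO^\circ M}$ is a scalar with $|\zeta|\prec\sqrt\tau$. Finally, $|\omega-\bar\omega|\asymp\tau$ and \eqref{eq:orth} yield
\[
|(\psi_0,O^\circ\psi_0)|\prec\theta\sqrt\tau+\tau^{-3/2}|(\varphi_-,\varphi_+)|\prec\sqrt\eta.\qedhere
\]
\end{proof}

\subsection{A Gaussian batch}

\begin{lemma}\label{lem:gauss}
Estimates \eqref{eq:goalA} and \eqref{eq:goalB} hold for $G=(V+\sqrt\tau Z^\circ-z)^{-1}$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:res} and~\ref{lem:replace}, both for $Z$ and for $Z^\circ$, we have $b\prec\theta^{-2}$ and $\av{|G|}\prec\theta^{-2}$ when $\eta\ge\theta^{s+2}$. The Gaussian scalar $\sqrt\tau\,\cc(Z)$ is $O_\prec(1/N)$. Removing it changes $\av G$ by $O_\prec(\theta^{-4}/(N\tau))$, and $\|G^*O^\circ G\|$ by a factor $1+o(1)$. We may therefore take $G=(V+\sqrt\tau Z-z)^{-1}$.

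\emph{Proof of \eqref{eq:goalA}.} Let $u=\E\av G$. As a function of the underlying standard Gaussian variables, $\av G$ satisfies
\[
|\nabla\av G|^2\le\frac{2\tau\av{|G|^4}}{N^2}\le\frac{2\tau\av{|G|}}{N^2\eta^3}.
\]
By Fact~\ref{fact:poinc}, $|\av G-u|\prec\theta^{-4}/(N\tau)$. Gaussian integration by parts gives $\sqrt\tau\,\E ZG=-\tau\,\E\,\Gamma(G)G$. With $w=z+\tau u$ this yields
\[
(V-w)\,\E G=1+\tau\,\E\big[(\av G-u)G\big]+\Big(\frac2\beta-1\Big)\frac\tau N\,\E\,G^TG.
\]
We multiply by $(V-w)^{-1}$, whose norm is at most $1/\eta$, and take the normalized trace. The last two terms contribute $O_\prec(\theta^{-8}/(N\tau))$. By \eqref{eq:small},
\begin{equation}\label{eq:self}
u=\av{(V-z-\tau u)^{-1}}+O_\prec(\theta).
\end{equation}

Suppose that $|u-m_{t'}(z)|\le c_0$ for a small constant $c_0$. Then $\Im w\ge c\tau$, and (A$_s$) applies at $w$. Hence $u'=m_t(w)$ equals $u+O_\prec(\theta)$, and \eqref{eq:mt} gives
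\[
t'u'^2+zu'+1=\tau u'(u'-u)=O_\prec(\theta).
\]
The two roots of the quadratic on the left are at distance at least $c$ from each other, because $|E|\le2-\kappa$. So $u=m_{t'}(z)+O_\prec(\theta)$. The supposition holds at $\eta=N$, and $u$ is continuous in $\eta$. It therefore holds in the whole range, which proves \eqref{eq:goalA}.

\emph{Proof of \eqref{eq:goalB}.} By Lemma~\ref{lem:free} there is a deterministic $\Lambda$ with $1\le\Lambda\le N^{o(1)}$ such that $\eta^{3/2}\|G^*O^\circ G\|\le\Lambda$ in the free model. For real $|x|\le1/(2\Lambda)$ consider the self-adjoint matrix
\[
Y_x=\begin{pmatrix}D&0\\0&D\end{pmatrix}\begin{pmatrix}x\sqrt\eta\,O^\circ&V+\sqrt\tau Z-\bar z\\V+\sqrt\tau Z-z&\eta\end{pmatrix}\begin{pmatrix}D&0\\0&D\end{pmatrix}.
\]
Put $R=x\eta^{3/2}G^*O^\circ G$. By the Schur complement formula, $Y_x$ is invertible if and only if $Q=(1-R)^{-1}$ exists. In that case the inverse of the middle factor is
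\[
\begin{pmatrix}-\eta\,GQG^*&GQ\\QG^*&(1-Q)/\eta\end{pmatrix}.
\]
The same holds in the free model. There $\|Q\|\le2$ and $b\prec\theta^{-1}$, and Lemma~\ref{lem:res} and \eqref{eq:DOD} give
\[
\|D^{-1}G\|\le\sqrt{b/\eta},\qquad\|RD^{-1}\|\prec\sqrt\eta\,b^{3/2},\qquad\|D^{-1}RD^{-1}\|\prec\eta\,b^2.
\]
Using $Q=1+QR=1+R+RQR$, we obtain $\|((Y_x)_\fr)^{-1}\|\prec\theta^{-3}$.

For $Y_x$ the parameters of Fact~\ref{fact:free} satisfy $\sigma\le1$ and $v^2\le C\tau\|D\|^4/N\le C/(N\tau)$. By \eqref{eq:small}, the spectrum of $Y_x$ lies within $O_\prec(\theta^{25})$ of that of $(Y_x)_\fr$. So with overwhelming probability $\|Y_x^{-1}\|\le\theta^{-4}$ for all $x$ in a grid of mesh $1/N$. Since $\|dY_x/dx\|\prec1$, the matrix $Y_x$ is then invertible for all $|x|\le1/(2\Lambda)$. This means that $\eta^{3/2}\|G^*O^\circ G\|<2\Lambda$.
\end{proof}

\subsection{A batch of gates}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
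We apply part 2 of Lemma~\ref{lem:replace}, regarding $G$ as a function of the perturbation. First let $\Phi$ be the real or the imaginary part of $\theta^{-1}(\av G-m_{t'}(z))$. Lemma~\ref{lem:res} with $b\prec\theta^{-2}$ gives
\[
|\partial_Y^k\Phi|\le C\theta^{-1}\av{D^2}\,b^{k+1}\|DYD\|^k\prec\theta^{-9}\|DYD\|^k\qquad(k\le3).
\]
Next let $\Phi=\eta^{3/2}G^*O^\circ G$, with $\theta^{s+1}\le\eta\le\theta^s$. Now $b\prec\theta^{-1}$, and
\[
\|\partial_Y^k\Phi\|\le C\eta^{3/2}\|D\|^2\,\|DO^\circ D\|\,b^{k+2}\|DYD\|^k\prec\theta^{-5}\|DYD\|^k.
\]
Since $\theta^{-9}\le N^{9\alpha/100}$, Lemmas~\ref{lem:replace} and~\ref{lem:gauss} prove \eqref{eq:goalA} and \eqref{eq:goalB} for $V+X^\circ$.

\emph{The weighted bound.} For $k\ge1$ let $\eta_k=2^{k-1}\theta^{s+1}$, continuing until $\eta_k\ge N^2$, and let $G_k=(V+X^\circ-E-i\eta_k)^{-1}$. With overwhelming probability $\|X\|\le N$, and then $|G_1|\le C\sum_k\eta_kG_kG_k^*$. Hence
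\[
\big\|\,|G_1|^{1/2}O^\circ|G_1|^{1/2}\big\|\le C\log N\cdot\max_{k\le l}\sqrt{\eta_k\eta_l}\,\|G_k^*O^\circ G_l\|.
\]
If $\eta_l\le\theta^s$, we use $\|G_l^{-1}G_k\|\le\eta_l/\eta_k$ and \eqref{eq:goalB} at $\eta_l$. The corresponding term is $O_\prec(\eta_k^{-1/2})$. If $\eta_l>\theta^s$, Lemma~\ref{lem:res} gives
\[
\sqrt{\eta_l}\,\|D^{-1}G_l\|\prec1,\qquad\sqrt{\eta_k}\,\|D^{-1}G_k\|\prec\theta^{-1/2},
\]
so by \eqref{eq:DOD} the term is $O_\prec((\tau\theta)^{-1/2})$. Altogether,
\begin{equation}\label{eq:newB}
\big\|\,|G_1|^{1/2}O^\circ|G_1|^{1/2}\big\|\prec\theta^{-(s+1)/2}.
\end{equation}

\emph{The shift of the energy.} The state $\cc$ depends on $E$, and $H_{s+1}=V+X^\circ+\xi(E)$ with $\xi(E)=\cc(X)$. This scalar is a sum of independent centred terms bounded by $CN^{-\alpha/2}$, and its variance is at most $C/N^2$. So $|\xi(E)|\prec N^{-\alpha/2}$ by Fact~\ref{fact:bern}.

When $\|X\|\le N$, the function $\xi$ and the quantities in \eqref{eq:goalA} and \eqref{eq:newB} are Lipschitz in $E$ and $\eta$ with constant $N^C$. A union bound over a grid makes all three estimates hold for all $|E|\le2-\kappa$ and all admissible $\eta$ at once.

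By the intermediate value theorem, every $|E'|\le2-2\kappa$ equals $E+\xi(E)$ for such an $E$. For this $E$ we have $H_{s+1}-E'=V+X^\circ-E$. Thus \eqref{eq:newB} is (B$_{s+1}$) at $E'$. Also $|m_{t'}(E'+i\eta)-m_{t'}(E+i\eta)|\le C|\xi(E)|\prec\theta$, so \eqref{eq:goalA} gives (A$_{s+1}$) for $\eta\le N$. For $\eta>N$ it is trivial. Since $\kappa$ was arbitrary, the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Part 1 follows from (A$_{L+1}$), with $c=\gamma/2$. For part 2, let $P$ be the spectral projection of $H$ for $I$, and apply (B$_{L+1}$) at the centre of $I$. Since $|I|=\theta^L$, for some real $x$ we get
\[
\|P(O-x)P\|\prec\theta^L\theta^{-(L+1)/2}=N^{(-1+\epsilon+\gamma)/2}.
\]
As $\gamma\le\epsilon/100$, this gives the claim.
\end{proof}

\section{The random matrix model at the scale of the level spacing}\label{sec:model}

We now take $\epsilon=\alpha/100$ and put $V=H_L$, $X=H-V$ and $\tau=1-t_L\asymp N^{-1+\epsilon}$. As in Section~\ref{sec:scales}, we restrict $V$ to an event of overwhelming probability on which (A$_L$) holds and (B$_L$) holds for $W$. Fix $E\in(-2,2)$ and a real $f\in C_c^\infty(\mathbb R)$, and let
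\[
\Psi(Y)=\tr f\big(N\rho(E)(V+Y-E)\big),\qquad\chi_\beta(f)=\E\exp\Big(i\int f\,d\,\Sine_\beta\Big).
\]

\paragraph{The Gaussian side.} By (A$_L$), Fact~\ref{fact:LSY} applies with $g=\theta^{L+1}$ and $\epsilon_0=\gamma/2$. The function $u$ that defines $\rho_{V,\tau}$ satisfies \eqref{eq:self} without error, for all $\eta>0$. The argument following \eqref{eq:self} therefore shows that $\rho_{V,\tau}(E)\to\rho(E)$. Hence
\begin{equation}\label{eq:gside}
\E\big[e^{i\Psi(\sqrt\tau Z)}\,\big|\,V\big]\to\chi_\beta(f).
\end{equation}
This holds along every sequence of admissible $V$, and so uniformly in $V$.

\paragraph{The last window.} Take $\eta_0=N^{-1+2\epsilon}$, define $D$ by \eqref{eq:D}, and let $\cc(O)=\av{D^4O}/\av{D^4}$. By (A$_L$) we have $\av{D^2}\le C\log N$ and $\av{D^4}\asymp1/\eta_0$. By (B$_L$), there is a real $x$ with $\|D(W-x)D\|\prec\tau^{-1/2}$. As in \eqref{eq:centre}, $|\cc(W)-x|\prec\eta_0\tau^{-1/2}$, and so $\|DW^\circ D\|\prec\tau^{-1/2}$. Finally, \eqref{eq:cov} gives $\E\,\cc(W)^2\le C/(N^2\eta_0)$.

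Thus we have a window for $\{j>j_L\}$. We chose it wider than $\tau$ in order that
\begin{equation}\label{eq:shift}
\E\big[(N\cc(X))^2\,\big|\,V\big]=\E\big[(N\sqrt\tau\,\cc(Z))^2\,\big|\,V\big]\le C\tau/\eta_0\to0.
\end{equation}
Centring therefore translates the rescaled spectrum by $o(1)$ in probability.

By the Helffer--Sj\"ostrand formula (see \cite{EY}),
\[
\Psi(Y)=\int_{\mathbb C}\phi(\zeta)\,\av{(V+Y-E-\zeta/N)^{-1}}\,d^2\zeta,
\]
where $\phi$ has compact support and $|\phi(\zeta)|\le C|\Im\zeta|^4$. When $\|DYD\|\le\frac12$, Lemma~\ref{lem:res} applies with $b\le CN^{2\epsilon}/|\Im\zeta|$. It gives
\[
|\partial_{Y'}^k\Psi(Y)|\le N^{9\epsilon}\|DY'D\|^k\qquad(k=1,2,3).
\]
For arbitrary $Y$ these derivatives are at most $N^C\|Y'\|^k$. Let $Q_j$ be the supremum of $|d^k\Psi/du^k|^{1/k}$ over $1\le k\le3$ and over the two $j$-th segments. By part 1 of Lemma~\ref{lem:replace} and \eqref{eq:cubes},
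\begin{equation}\label{eq:Q}
\sum_{j>j_L}\E Q_j^3\le N^{27\epsilon-\alpha/2+o(1)}\to0.
\end{equation}

The next lemma allows several blocks and several energies. Consider finitely many statistics $\Psi_l$ as above. Each has its own energy, test function and window, and belongs to one of the blocks of Theorem~\ref{thm:main}. We set $\Psi_l=0$ when its matrix $V$ is not admissible. Let $j^*$ be at least as large as the index $j_L$ of every block involved. Gaussian matrices attached to different blocks are taken independent.

\begin{lemma}\label{lem:last}
Evaluate each $\Psi_l$ at the centred last batch $X^\circ$ of its block. Replacing $W_j$ by $Z_j$ for all $j>j^*$, in all the blocks, changes $\E\exp(i\sum_l\Psi_l)$ by $o(1)$.
\end{lemma}

\begin{proof}
All the windows are determined by the gates with $j\le j^*$. By Fact~\ref{fact:cov}, the tuple of the matrices $W_j$ of the different blocks has the same mean and covariance as the corresponding Gaussian tuple. So \eqref{eq:taylor} applies to the simultaneous replacement. By the chain rule, the third derivative of $\exp(i\sum_l\Psi_l)$ is at most $C\sum_lQ_{l,j}^3$. The claim follows from \eqref{eq:Q}, applied to each $l$ separately.
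\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{One block.} By \eqref{eq:gside} and \eqref{eq:shift}, the rescaled spectrum of $V+\sqrt\tau Z^\circ$ converges to $\Sine_\beta$. By Lemma~\ref{lem:last} with $j^*=j_L$, so does that of $V+X^\circ$. By \eqref{eq:shift} again, so does $\Xi_\pi(E)$. In particular the number of points in any bounded interval is tight. Hence centring changes $\Psi(X)$ and $\Psi(\sqrt\tau Z)$ by $o(1)$ in probability.

\emph{Part 1.} Passing to subsequences, we may assume that $N_1\le\dots\le N_r$. Let $j^*$ be the index $j_L$ of the block $\pi_r$; it is the largest of these indices. Apply Lemma~\ref{lem:last} and condition on the gates with $j\le j^*$. After the replacement the blocks are conditionally independent. By \eqref{eq:gside} and \eqref{eq:shift}, the conditional expectation of $e^{i\Psi_r}$ tends to $\chi_{\beta_r}(f_r)$ in probability. We then apply Lemma~\ref{lem:last} in reverse to the first $r-1$ blocks, and obtain
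\[
\E\,e^{i\sum_{l\le r}\Psi_l}=\chi_{\beta_r}(f_r)\,\E\,e^{i\sum_{l<r}\Psi_l}+o(1).
\]
By induction on $r$, the joint characteristic functional converges to $\prod_l\chi_{\beta_l}(f_l)$. This proves part 1.

\emph{Part 2.} Fix a block and an interval $I'\subset I$ of positive length. For $Y\in\mathbb H_\beta$ put
\[
F(Y)=\frac1{|I'|}\int_{I'}\exp\Big(i\tr f\big(N\rho(E)(Y-E)\big)\Big)\,dE.
\]
The derivative of $F$ with respect to each eigenvalue of $Y$ is bounded by a constant. By the Hoffman--Wielandt inequality, $F$ is $C\sqrt N$-Lipschitz in the Hilbert--Schmidt norm. Given $V$, the variance of $F(V+\sqrt\tau Z)$ is therefore at most $C\tau$, by Fact~\ref{fact:poinc}. Together with \eqref{eq:gside}, this shows that $F(V+\sqrt\tau Z)\to\chi_\beta(f)$ in $L^2$.

The quantities $\E F$ and $\E|F|^2$ are integrals, over one and two energies, of expectations covered by Lemma~\ref{lem:last}, up to the negligible centring. By bounded convergence they have the same limits for $H$ as for $V+\sqrt\tau Z$. Hence $F(H)\to\chi_\beta(f)$ in probability, for every $f$. In other words, conditionally on the gates, the law of $\Xi_\pi(E)$ for a uniformly random $E\in I'$ converges to that of $\Sine_\beta$, in probability.

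It remains to pass to spacings. Let $s(E)$ be the length of the gap of $\Xi_\pi(E)$ that contains the origin. For $g\in C_c(0,\infty)$,
\[
\frac1N\sum_{x_k\in I}g\big(N\rho(x_k)(x_{k+1}-x_k)\big)=\int_I\rho(E)\,\frac{g(s(E))}{s(E)}\,dE+o(1).
\]
The functional $g(s)/s$ is bounded, and it is almost surely continuous under $\Sine_\beta$. The gap containing the origin has the size-biased spacing distribution. So the expectation of $g(s)/s$ under $\Sine_\beta$ is the integral of $g$ against the spacing distribution. Approximating $\rho$ by step functions, we see that the right-hand side converges in probability to this integral times $\int_I\rho$. By Theorem~\ref{thm:local}, the interval $I$ contains $(1+o(1))N\int_I\rho$ eigenvalues. The empirical spacing distribution thus converges vaguely to a probability measure on $(0,\infty)$, and hence weakly.
\end{proof}

\end{document}
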